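# Predicting Max-Margin Token Selection in Attention Is Provably Intractable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent on a softmax attention head can converge in direction to any of several max-margin solutions, one for each locally-optimal choice of tokens. Which one it reaches is known only under special conditions on the data or the initialization. We prove that no efficient general answer exists. Deciding whether gradient descent reaches the globally-optimal direction or a merely locally-optimal one is EXP-hard, so, unconditionally, it cannot be done in polynomial time. This holds with one trained vector, two tokens per input, scores in $\{0,1\}$, bounded keys of logarithmic precision, and optimal tokens that are separable with constant margin. The same dataset works for every initialization in the unit ball and every sufficiently small stepsize, and its regularization path converges to the solution of a convex quadratic program. The problem remains PSPACE-hard under over-parameterization. We also show that convergence to the globally-optimal direction can take a number of iterations that is triply exponential in the dimension.

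## 1 Introduction

For logistic regression on separable data, the outcome of training can be computed without training: gradient descent converges in direction to the hard-margin SVM [6, 7]. Tarzanagh, Li, Zhang and Oymak [1] began the corresponding theory for the attention model $f(X)=v^\top X^\top\mathbb S(Kp)$, where $\mathbb S$ is the softmax. They showed that the regularization path of $p$ converges to the *globally-optimal max-margin* (GMM) direction, which separates the best token of each input from the rest. Gradient descent has other attractors too, the *locally-optimal max-margin* (LMM) directions.

Each attractor is an SVM solution, but the SVM can be written down only once the selected tokens are known. Later work gives sufficient conditions for reaching the GMM direction [2, 3]. The general question has remained:

> **Q:** Given the training data, which tokens will gradient descent select?

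We show that this question is intractable. Our contributions are as follows.

- **An unconditional lower bound (Sec. 2.1).** Deciding between GMM and LMM convergence is EXP-hard, even on datasets with constant margin (Theorem 1). Unless $\mathrm{EXP}=\mathrm{PSPACE}$, no efficiently constructible polynomial optimization problem, convex or not, describes the implicit bias of attention.
- **Over-parameterization and transients (Sec. 2.2).** The problem is PSPACE-hard even for linearly independent key differences (Theorem 2). Gradient descent can also be far from its limiting direction after triply exponentially many iterations.
- **One attention head runs arbitrary programs (Sec. 3).** While the softmax saturates, its exponentially small tails carry out a computation. The result of that computation determines which tokens are selected.

Section 4 discusses related work and Section 5 discusses limitations. All proofs are in the appendix.

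### 1.1 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\sigma(z)=1/(1+e^{-z})$. Vectors are padded with zeros when needed. The constant $C$ and the constants in $O(\cdot)$ depend only on the loss, except in bounds on the size of a reduction, where they may also depend on the language.

**Problem definition.** As in [1], the head $v$ is fixed and we minimize $\mathcal L(p)=\frac1n\sum_i\ell(Y_i\,v^\top X_i^\top\mathbb S(K_ip))$. Our datasets have labels $Y_i=1$ and two tokens per input, $(a_i,1)$ and $0$, with $a_i\in\mathbb R^d$. The head reads the last coordinate and the keys read the others. Thus token 1 has score 1, token 2 has score 0, and
$$\mathcal L(p)=\frac1n\sum_{i=1}^n\ell(\sigma(z_i)),\qquad z_i=\langle a_i,p\rangle .\tag{ERM}$$

For a selection $\alpha\in\{1,2\}^n$, define
$$p^{mm}(\alpha)=\arg\min\|p\|\quad\text{s.t.}\quad \langle a_i,p\rangle\ge1\text{ if }\alpha_i=1,\qquad \langle a_i,p\rangle\le-1\text{ if }\alpha_i=2.\tag{ATT-SVM}$$
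The *margin* of $\alpha$ is $1/\|p^{mm}(\alpha)\|$. The GMM direction is that of $\alpha=(1,\dots,1)$. By [1, Definition 2], $p^{mm}(\alpha)$ is an LMM direction exactly when no constraint with $\alpha_i=2$ is active.

**Optimization.** Put $\phi(z)=-\ell'(\sigma(z))\sigma'(z)$. A gradient step with stepsize $\eta(t)$ is
$$p\leftarrow p+\lambda\bar a,\qquad \bar a=\sum_i\pi_ia_i,\qquad \pi_i=\frac{\phi(z_i)}{\sum_j\phi(z_j)},\qquad \lambda=\frac{\eta(t)}n\sum_j\phi(z_j).\tag{1}$$
We call $\pi_i$ the *share* of input $i$. Its *impulse* over a period is the sum of $\lambda\pi_i$ over that period. We measure time by $S(t)=\sum_{t'<t}\lambda(t')$.

**Assumption 1.** On $[0,1]$, the derivative $\ell'$ is negative and Lipschitz.

This covers the logistic, exponential and correlation losses. We fix such a loss throughout.

**Definition 1.** A dataset is *well-separated* if all $\|a_i\|\le5$ and the GMM margin is at least $0.4$. A run is *admissible* if $\|p(0)\|\le1$, the stepsizes are positive with $\sum_t\eta(t)=\infty$, and every step has length at most $c_\ell$. Here $c_\ell\le0.4$ is a small positive constant depending only on $\ell$.

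Gradient descent with a small constant stepsize is admissible. So is normalized gradient descent with a small constant step length.

**Lemma 1.** Every admissible run on a well-separated dataset has the following properties.

1. $\lambda\le1$, $S(t)\to\infty$, $\|p(t)\|\to\infty$, and the loss is nonincreasing.
2. $\langle\bar a,p\rangle\le\min_i|z_i|+\log(Cn)$.
3. Attention converges to a selection $\alpha$ whose margin is at least the GMM margin. If $\alpha=(1,\dots,1)$, then $p(t)$ converges in direction to the GMM direction.

## 2 Hardness of Predicting Global and Local Margin Maximization

### 2.1 An unconditional lower bound

**Theorem 1 (Token Selection Is EXP-Hard).** For every language $\mathcal X\in\mathrm{EXP}$, there is a polynomial-time map from words $\omega$ to well-separated datasets with the following properties.

- All key entries are integer multiples of $1/Q$ for one integer $Q\le d^{10}$.
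- If $\omega\in\mathcal X$, every admissible run converges in direction to the GMM direction.
- If $\omega\notin\mathcal X$, every admissible run converges in direction to an LMM direction that is more than $62^\circ$ from the GMM direction.

These datasets satisfy the score condition [1, Assumption 2], under which gradient descent converges globally when $n=1$. By [1, Theorem 1], their regularization path always converges to the GMM direction. Hence the limit of the regularization path can be found in polynomial time, while predicting gradient descent is EXP-hard. By [1, Lemma 1], the result also applies to training the key-query matrix from zero with $p$ fixed.

**Corollary 1 (No Efficient Predictor).** There is $c>0$ with the following property. Every deterministic algorithm that decides whether gradient descent from zero reaches the GMM direction needs time $2^{cd}$ on infinitely many well-separated datasets of size $\mathrm{poly}(d)$. The same holds for computing the limit direction within $30^\circ$.

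Implicit bias is usually described by an optimization problem that the limit solves. The next corollary excludes such a description, even by a nonconvex problem with binary variables.

**Corollary 2 (No Variational Characterization).** Suppose a polynomial-time map sends each well-separated dataset to a problem $\min\{F(p,w):(p,w)\in\Omega\}$. Here $F$ is a polynomial, $\Omega$ is a Boolean combination of polynomial inequalities, coefficients are rational, and degrees are written in unary. Suppose that minimizers exist, and that each has $p$ within $30^\circ$ of the limit direction of gradient descent from zero whenever that limit exists. Then $\mathrm{EXP}=\mathrm{PSPACE}$.

### 2.2 Over-parameterization and transient dynamics

Experiments in [1, Appendix E] and results in [2] show that over-parameterization promotes global convergence. When the $a_i$ are linearly independent, every selection is feasible and there are no stationary points. Prediction is still hard.

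**Theorem 2 (Robust Hardness).** If $\mathcal X\in\mathrm{PSPACE}$, the map in Theorem 1 can be chosen so that the convergence statements survive embedding the keys in any larger dimension and moving each $a_i$ by at most $2^{-\mathrm{poly}(|\omega|)}$. In particular, deciding GMM convergence is PSPACE-hard on well-separated datasets with linearly independent $a_i$.

A constant margin also fails to give a useful convergence rate.

**Corollary 3 (Triply Exponential Transients).** There is $c>0$ such that, for infinitely many $d$, some well-separated dataset of size $\mathrm{poly}(d)$ has the following property. Every admissible run converges to the GMM direction, yet is more than $60^\circ$ from it at some iteration $t\ge\exp(2^{cd})$. For a constant stepsize, this happens at some $t\ge\exp(\exp(2^{cd}))$.

## 3 Computing with the Tails of the Softmax

In a saturated softmax, an input contributes a positive exponential term to the loss if it selects token 1, and a negative one if it selects token 2. We arrange for $p$ to grow along the first axis so that these terms decay at a common rate. The other coordinates then descend a signed sum of exponentials, which we program in three stages.

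### 3.1 A machine that computes by projections

A *projection machine* has finitely many states, finitely many one-bit cells that start at zero, and a register $y=(y_0,\dots,y_4)\in\mathbb R^5$. On entering a state, it executes that state's instruction:

- **Load** sets $y$ to some vector within $0.01$ of $\nu_0/10$, where $\nu_0=(0,2,1,2,1)$. This is the instruction of the start state only, which is never re-entered.
- **Project$(\nu)$**, for a nonzero $\nu\in\{-2,\dots,2\}^5$, projects $y$ orthogonally onto $\nu^\perp$.
- **Test** branches on the sign of $y_0$. Its *negative* and *positive* transitions both lead to Project$(e_0)$ states, which clear $y_0$.
- **Skip** does nothing.

The accept and reject states are Skip states with no outgoing transition. Every other non-Test state has one transition, or two that are chosen by the value of a cell. A transition changes the state and may write one cell.

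**Lemma 2.** Let $\mathcal X\in\mathrm{EXP}$. From $\omega$ one can build, in polynomial time, a projection machine and an integer $B\le\mathrm{poly}(|\omega|)$ with the following properties. For every outcome of Load, the machine halts within $2^B$ transitions, accepts exactly when $\omega\in\mathcal X$, and has $|y_0|\ge9^{-2^B}/100$ at every Test. If $\mathcal X$ is decidable in time $2^{O(|\omega|)}$, then $B$ and the number of states are $O(|\omega|)$, and no cells are used. If $\mathcal X\in\mathrm{PSPACE}$, one can instead use no Test states.

### 3.2 A greedy process on a graph

Form a directed graph on $\{1,\dots,N\}$ whose vertices are, in this order:

1. the states, with the start state first;
2. two vertices per cell, for the values 0 and 1 in that order;
3. the transitions, with each negative transition before its positive partner;
4. counter vertices $f_1,f_1',\dots,f_B,f_B'$.

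Increasing $B$ makes $N$ as large as we wish. Draw the following arcs:

- in both directions between any two states, any two transitions, and the two vertices of a cell;
- into each transition, from every state other than its source and from the cell vertex contradicting its condition, if any;
- from each transition, to every state other than its target and to the cell vertex opposite to the value it writes, if any;
- from $f_k$ to all transitions and all earlier counter vertices, and from $f_k'$ to $f_k$.

Finally, delete all arcs leaving the accept state.

The *greedy process* maintains a set $A$, initially empty. A vertex is *free* if it is outside $A$, has no in-neighbor in $A$, and is not the negative transition of a Test state in $A$ with $y_0>0$. A *move* adds the least free vertex $j$ and removes from $A$ the out-neighbors of $j$ that are smaller than $j$. If $j$ is a state, its instruction is executed. The process ends when accept is added or no vertex is free.

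**Lemma 3.** The process makes fewer than $2^{N+1}$ moves. No arc goes from a larger to a smaller vertex of $A$. The set $A$ contains at most one state, and the sequence of states added is the sequence visited by the machine.

### 3.3 The dataset

Choose an integer $M$ with $20\log_2N\le M\le N$, taking $M=N$ if the machine has Test states. Set
$$\Lambda=2^M\ln2,\qquad\epsilon=N^{-4},\qquad\theta=N^{-2},\qquad J=N^{21}.$$
From now on, $K=(K_0,\dots,K_M)$ denotes a block of variables. We name the $d=N+M+9$ coordinates of $p$ by
$$p=\big(\tau,\ q,\ r,\ K/\epsilon^2,\ \Lambda u/\epsilon,\ \Lambda y/\epsilon\big),\qquad u\in\mathbb R^N,\quad y\in\mathbb R^5 .$$

Each input has a *base* $\beta_i$, which is one of
$$g=(1,0,0),\qquad h=(-1,1,0),\qquad c=(-1,-1,4),\qquad b=(3,-2,2).$$
Its sign $\varsigma_i$ is $+1$ for $g,b$ and $-1$ for $h,c$. Its key is specified by a linear form $\Psi_i$ through
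$$z_i=\langle\beta_i,(\tau,q,r)\rangle-\varsigma_i\Psi_i .$$

**Anchors** have base $g$. There are $4J$ with $\Psi=-K_0$, and $J$ for each of the forms
$$K_0,\qquad\pm(K_j-2K_{j-1})\ \ (1\le j\le M),\qquad\pm\epsilon q,\qquad-K_M .$$
Those with $\Psi=-K_M$ are called *starters*. The anchors will drive $K$ to $K^*=(2^j\ln2)_j$. Gradient descent thereby creates the large number $K_M\approx\Lambda$, which is absent from the data.

**Program inputs** are specified by a *level* $\psi=L(u,y)-\kappa$, where $L$ is linear and $\kappa$ is a constant. Their form is
$$\Psi=\Lambda L(u,y)-(\kappa+20N)K_M,$$
which equals $\Lambda(\psi-20N)$ when $K_M=\Lambda$.

Give $u_j$ the range $[0,H_j]$ with $H_j=2N+4j$, except that the accept vertex has range $[0,\infty)$. Give each $y_k$ the range $[-H_0,H_0]$ with $H_0=2N+3$. The program inputs are:

| Input | Included for each | Base | Level $\psi$ |
|---|---|---|---|
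| drive | vertex $j$ | $h$ | $u_j-2j$ |
| arc | arc $i\to j$ | $h$ | $u_i-2\max(i,j)-1-\theta u_j$ |
| sensor | negative transition $j$ | $h$ | $y_0-2N-3-\theta u_j$ |
| two gates | Project$(\nu)$ state $j$ | $g$ | $u_j-2N-3\pm\theta\langle\nu,y\rangle$ |
| two gates | Load state $j$ | $g$ | $u_j-2N-3\pm\theta(\langle\nu_0,y\rangle-1)$ |
| two gates | Test state $j$ | $h$ | $u_j-2N-3\pm\theta y_0$ |
| lower wall | variable $x$ with lower end $x^-$ | $g$ | $1000N(x^--x)-2N-3$ |
| upper wall | variable $x$ with finite upper end $x^+$ | $g$ | $1000N(x-x^+)-2N-3$ |

Finally, there is one **timer**, with base $c$ and $\Psi=-(22N+1)K_M$, and there are two **barriers**, with base $b$ and $\Psi=0$.

There are $O(N^2)$ non-anchors, and $n=O(N^{22})$. The coefficients $\kappa+20N$ lie in $[20N,N^3]$ for large $N$. Every key lies within $O(N^{-3})$ of its base, and its entries are multiples of $N^{-10}$. In what follows, $o(1)$ refers to $N\to\infty$, uniformly over machines and runs.

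**Theorem 3 (Simulation).** Let $N$ be large enough in terms of $\ell$. Build this dataset from a machine of Lemma 2. Optionally, embed it in a larger dimension and move each key by at most $e^{-60N\Lambda}$. The result is well-separated, with GMM direction $(1,2,1)/\sqrt6+o(1)$. If the machine accepts, every admissible run converges to the GMM direction. Otherwise, every admissible run converges to an LMM direction $(17,-2,8)/\sqrt{357}+o(1)$.

## 4 Related Work

**Implicit bias of attention.** The SVM description of attention is due to [1] and was extended to self-attention in [2]. Global convergence for nearly orthogonal tokens is proved in [3]. Factored key-query weights are treated in [4], and mirror descent in [5]. Recently, [8] proved that gradient flows of all o-minimally definable losses have a limit direction. These works establish the existence or the form of the limit. To our knowledge, Theorem 1 is the first lower bound on the complexity of identifying it for attention. The margin arguments in Lemma 1 and Appendix B.6 adapt the logistic regression analyses [6, 7].

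**Computation by gradient methods.** The closest hardness result we know is [9], where online gradient descent, cycling through examples in a fixed order, encodes polynomial-space computations. In our setting the order of the data plays no role, the loss decreases at every step, and the lower bound is unconditional. The work [10] concerns finding some stationary point, rather than the limit of a given run. Universality results for specially designed networks appear in [11, 12].

Two ideas in our construction are borrowed. Driving a computation in an energy-decreasing system with a binary counter and a hierarchy of scales comes from work on Hopfield networks [13]. Storing a stack in a Cantor set of real numbers comes from [14].

## 5 Discussion

We have shown that the choice among the max-margin solutions of attention can encode any exponential-time computation. Hence no condition checkable in polynomial time is both necessary and sufficient for global convergence.

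These are worst-case results, and they do not preclude sharp predictions for random data. Theorem 1 concerns gradient descent in exact arithmetic, as do the convergence theorems cited above. The linearly independent keys in Theorem 2 are badly conditioned, and the well-conditioned case remains open. We prove no matching upper bound, and we do not know whether GMM convergence is decidable for all rational datasets.

## References

[1] D. A. Tarzanagh, Y. Li, X. Zhang, S. Oymak. Max-margin token selection in attention mechanism. NeurIPS, 2023.

[2] D. A. Tarzanagh, Y. Li, C. Thrampoulidis, S. Oymak. Transformers as support vector machines. arXiv:2308.16898.

[3] B. Vasudeva, P. Deora, C. Thrampoulidis. Implicit bias and fast convergence rates for self-attention. arXiv:2402.05738.

[4] H. Sheen, S. Chen, T. Wang, H. H. Zhou. Implicit regularization of gradient flow on one-layer softmax attention. arXiv:2403.08699.

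[5] A. K. Julistiono, D. A. Tarzanagh, N. Azizan. Optimizing attention with mirror descent: generalized max-margin token selection. JMLR, 2026.

[6] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. JMLR, 2018.

[7] Z. Ji, M. Telgarsky. Risk and parameter convergence of logistic regression. arXiv:1803.07300.

[8] T. Do, A. Jentzen, B. Kuckuck. On the gradient conjecture at infinity: finite spherical length for gradient trajectories of definable potentials. arXiv:2610.29211.

[9] V. Chatziafratis, T. Roughgarden, J. R. Wang. On the computational power of online gradient descent. COLT, 2019.

[10] J. Fearnley, P. W. Goldberg, A. Hollender, R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. arXiv:2011.01929.

[11] G. Welper. Universality of gradient descent neural network training. arXiv:2007.13664.

[12] E. Abbe, C. Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992.

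[13] J. Šíma, P. Orponen. Continuous-time symmetric Hopfield nets are computationally universal. Neural Computation, 2003.

[14] H. T. Siegelmann, E. D. Sontag. On the computational power of neural nets. JCSS, 1995.

[15] J. Hartmanis, R. E. Stearns. On the computational complexity of algorithms. Trans. AMS, 1965.

[16] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals. J. Symbolic Computation, 1992.

---

**Roadmap.** Appendix A proves Lemma 1. Appendix B proves Lemmas 2 and 3, and then Theorem 3. Appendix C derives the results of Section 2.

## A Addendum to Section 1

Assumption 1 implies that $\log\phi$ is $C$-Lipschitz and that
$$C^{-1}e^{-|z|}\le\phi(z)\le Ce^{-|z|},\qquad\phi(z)=\phi_\pm e^{-|z|}\big(1+O(e^{-|z|})\big)\ \text{ for }\pm z>0,\tag{2}$$
where $\phi_+=-\ell'(1)$ and $\phi_-=-\ell'(0)$.

**Proof of Lemma 1.** Let $\gamma$ be the GMM margin, let $\hat p$ be the unit GMM direction, and put $W=\frac1n\sum_i\phi(z_i)$.

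*Part 1.* We have $\|\bar a\|\ge\langle\bar a,\hat p\rangle\ge\gamma\ge0.4$. Hence $\lambda\le c_\ell/0.4\le1$ and $\langle p,\hat p\rangle\ge\gamma S-1$. If $S$ were bounded, then $p$ would be bounded and $W$ bounded below, contradicting $S=\sum\eta W$. So $S$ and $\|p\|$ diverge.

Since $\log\phi$ is Lipschitz, the gradient varies by $O(\lambda W)$ along a step. For small $c_\ell$, the loss therefore drops by at least $\lambda W\|\bar a\|^2-O(\lambda^2W)\ge0.08\lambda W$.

*Part 2.* Put $m=\min_i|z_i|$. By (2), $|z_i|-m\le\log(C/\pi_i)$. Averaging with weights $\pi_i$ gives $\sum_i\pi_iz_i\le m+\log(Cn)$.

*Part 3.* The loss is bounded, so $\sum\lambda W<\infty$. Since $\log W$ changes by $O(\lambda)$ per step and $S\to\infty$, we get $W\to0$. Thus all $|z_i|\to\infty$. Steps are bounded, so the signs of the $z_i$ eventually stabilize to a selection $\alpha$.

Let $\gamma_\alpha$ be its margin. Eventually $m\le\gamma_\alpha\|p\|$, so by Part 2 each step increases $\|p\|$ by at most $\lambda\big(\gamma_\alpha+(\log(Cn)+13)/\|p\|\big)$. Hence $\limsup\|p\|/S\le\gamma_\alpha$. Comparing with $\langle p,\hat p\rangle\ge\gamma S-1$ gives $\gamma_\alpha\ge\gamma$. It also gives $p/\|p\|\to\hat p$ when $\gamma_\alpha=\gamma$. ∎

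## B Addendum to Section 3

### B.1 Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** For a PSPACE language, store the tape in cells and the head position in the state.

For an EXP language, use a machine with two binary stacks and bottom markers. It simulates a one-tape Turing machine with constant overhead and never reads an empty stack. Its first $O(|\omega|)$ states push $\omega$.

We store the stacks in the directions of $(y_1,y_2)$ and $(y_3,y_4)$. Each vector will have positive first coordinate and slope in $[0,1]$. This holds after Load, which we follow by Project$(e_0)$.

Let $w$ be one of the two stack vectors, and suppose $y_0=0$. For $k\in\mathbb Z^2$, project along the normal with entry $-1$ at $y_0$ and entries $k$ at $w$. This gives
$$y_0=\frac{\langle k,w\rangle}{1+\|k\|^2},\qquad w\leftarrow C_kw,\qquad C_k=\mathrm{Id}-\frac{kk^\top}{1+\|k\|^2}.$$
We then clear $y_0$. If $k^\perp$ is $k$ rotated by a right angle, then $C_{k^\perp}C_k$ is a positive multiple of the identity. So each such operation can be undone up to scale.

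- To push 0, use $k=(0,2)$. It maps slopes in $[0,1]$ into $[0,1/5]$.
- To push 1, use $k=(2,-2)$. It maps slopes in $[0,1]$ into $[4/5,1]$.
- To read the top bit, use $k=(-1,2)$, Test before clearing, and undo. The sign of $y_0$ gives the bit, and $|y_0|\ge\|w\|/15$.
- To pop, read the bit and undo its push.

Initially $\|w\|>0.2$, and each instruction shrinks $\|w\|$ by a factor of at most 9. This gives the bound at Tests. ∎

**Proof of Lemma 3.** Each move increases $\sum_{j\in A}2^j$, which bounds the number of moves. A new vertex has no in-neighbor in $A$, and its smaller out-neighbors are removed. This proves the claim about arcs.

The first moves add the start state and the 0-vertex of each cell. Suppose now that $A$ consists of a state, one vertex per cell, and some of the $f_k'$. If the state is not halting, the least free vertex is the transition that the machine takes. Adding it removes the old state and any overwritten cell value, and it blocks all other transitions. The next moves add the target state and the new cell value.

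The least free vertex is then $f_k$, where $k$ is least with $f_k'\notin A$. Adding it removes the transition and $f_1',\dots,f_{k-1}'$. The next move adds $f_k'$ and removes $f_k$. Thus the $f_k'$ form a binary counter, which permits $2^B$ transitions. In the reject state, the counter runs out and the process ends. ∎

### B.2 Setup for Theorem 3

The point $(5g+6h+b)/12=(1,2,1)/6$ has inner product $1/6$ with all four bases. It is therefore the minimum-norm point of their convex hull. This point depends continuously on the hull in Hausdorff distance. Hence the GMM margin is $1/\sqrt6+o(1)>0.4$, and the GMM direction is as claimed. All keys have norm at most 5.

**Errors.** Until Appendix B.6, $z_i$ and $\pi_i$ refer to the unperturbed keys. While $S\le e^{23N\Lambda}$, the perturbation changes update (1) by at most $\lambda e^{-30N\Lambda}$, because $\log\phi$ is Lipschitz and $\|p\|\le1+5S$. Lemma 5 will show that $S$ stays in this range.

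Define the *excess* $\chi_i$ by $\varsigma_iz_i=\tau-\chi_i$. For bases $g,h,c,b$, respectively, it equals
$$\Psi_i,\qquad\Psi_i+q,\qquad\Psi_i-q+4r,\qquad-2\tau+2q-2r .$$
From $S=N$ until Appendix B.6, our inductive bounds will give $\tau\ge S/2$ and $\chi_i\le\tau/2$. By (2), we may then replace $\phi(z_i)$ by $\phi_\pm e^{\chi_i-\tau}$, at a cost of $O(\lambda e^{-S/4})$ per step. The two kinds of error sum to at most $e^{-N/5}$. Once $S\ge\Lambda^4$, they are $O(\lambda e^{-30N\Lambda})$ per step.

**The anchors.** Put $\rho=J\phi_+e^{-\tau}/\sum_i\phi(z_i)$ and $\mu=\epsilon^4\lambda\rho$. The anchors act by
$$K\leftarrow K-\mu\nabla V(K),\qquad q\leftarrow q-2\epsilon\lambda\rho\sinh(\epsilon q),\tag{3}$$
where
$$V(K)=4e^{-K_0}+e^{K_0}+2\sum_{j=1}^M\cosh(K_j-2K_{j-1})+e^{-K_M}.$$
Their total share is $(1+o(1))\rho(V+2\cosh\epsilon q)$. In particular, (3) multiplies $q$ by a factor in $[0,1-2\epsilon^2\lambda\rho]$.

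Let $DK=(K_0,K_1-2K_0,\dots,K_M-2K_{M-1})$. Then $\|D\|\le3$ and $\|D^{-1}\|\le2^{M+1}\le3\Lambda$. Therefore
$$\nabla^2V\succeq2D^\top D\succeq\mathrm{Id}/(5\Lambda^2).\tag{4}$$

### B.3 The initial phase

**Lemma 4.** Let $t_0$ be the first iteration with $S\ge\Lambda^4$. At $t_0$,
$$\tau=S+O(1),\qquad|q|,|r|\le2,\qquad\|u\|,\|y\|\le1/\Lambda,\qquad\|K-K^*\|\le1 .$$

**Proof. Step 1: $S\le N$.** The coordinates of $p$ after the first three move by $o(1)$. While $|q|,|r|\le2$, anchors have $|z_i|\le|\tau|+1$ and other inputs have $|z_i|\ge|\tau|-11$. So the non-anchors have total share $O(N^2/J)$. It follows that $q$ and $r$ move by $o(1)$, that $\tau=S+O(1)$, and that $\|K\|=O(\epsilon^2)$.

**Step 2: $N\le S\le\Lambda^4$.** Let $I$ be the impulse of the non-anchors during this step. We assume inductively that $I\le0.1$ and show that $I=o(1)$. The assumption gives $\tau=S+O(1)$, $|r|\le2$ and $\|\Lambda u\|,\|\Lambda y\|=O(\epsilon)$. With (3), it also gives $|q|\le2$.

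Let $\bar K$ start at $0$ and follow (3), using the same $\mu$ as the actual run. On the convex set $\{V\le4N\}$, the gradient and Hessian of $V$ are $O(N)$, while $\mu\le\epsilon^4$. These steps therefore decrease $V$ and are nonexpansive. The non-anchors move $K$ by at most $N^3\epsilon^4I$. Hence
$$V(\bar K)\le V(0)\le2N+6,\qquad\|K-\bar K\|=O(\epsilon^2).$$

The vector $-\nabla V(\bar K)$ starts entrywise nonnegative. Each step multiplies it by $\mathrm{Id}-\mu\bar H$, where $\bar H$ is an average Hessian of $V$. This matrix is entrywise nonnegative, since the off-diagonal entries of $\bar H$ are nonpositive. So every coordinate of $\bar K$ is nondecreasing. The non-anchors consequently have total share at most
$$O(N^2/J)\,e^{-20N\bar K_M}+e^{-\tau},$$
and $\rho\ge1/(3N)$.

Consider $Z=\sum_j2^{j-M}\bar K_j$. The $\cosh$ terms do not affect $Z$. While $\bar K_M\le1$, each step increases it by
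$$\mu\big(e^{-\bar K_M}+2^{-M}(4e^{-\bar K_0}-e^{\bar K_0})\big)\ge\mu/3 .$$
During this period, $|\bar K_j-2\bar K_{j-1}|\le\log(3N)$ gives $\bar K_j\le\log(3N)$ for all $j$, and so $Z\le N$. Thus $\bar K_M>1$ once $S\ge10N^{18}$. This yields
$$I\le O(N^2/J)\big(10N^{18}+\Lambda^4e^{-20N}\big)+o(1)=o(1).$$

Finally, by (4), each step shrinks the distance from $\bar K$ to the minimizer of $V$ by a factor of at most $1-\lambda\Lambda^{-3}$. That minimizer is within $5\Lambda^2e^{-\Lambda}$ of $K^*$, because $\|\nabla V(K^*)\|=e^{-\Lambda}$. So $\|K-K^*\|\le1$ at $t_0$. ∎

### B.4 Simulation of the machine

Let $j_a$ be the accept vertex, and put
$$E_{\rm acc}=\Lambda(u_{j_a}-2j_a-20N),\qquad E_{\rm tim}=4r-(22N+1)\Lambda .$$
Let $t_1$ be the first iteration after $t_0$ at which either quantity is at least $\sqrt\Lambda$.

The *exit input*, indexed by $*$, is the drive of $j_a$ if the machine accepts, and the timer otherwise. Write $E_*$ for its quantity and $E_{\rm other}$ for the other one. We will maintain
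$$\|K-K^*\|\le\sqrt\Lambda/N^2,\qquad|q|\le N^9\sqrt\Lambda,\qquad r\ge-3,\qquad\tau\ge S/2.\tag{5}$$
Lemmas 5 and 6 form one induction on $t$. The bounds (5) up to $t$ give Lemma 5 up to $t+1$, and the proof of Lemma 6 then gives (5) at $t+1$.

**Lemma 5.** Suppose that (5) holds on $[t_0,t]$, with $t<t_1$. Then the following hold up to iteration $t+1$.

1. $S\le e^{23N\Lambda}$. Every $u_j$ and $y_k$ is within $0.02$ of its range, and all levels except that of the accept drive are at most $18N$.
2. $E_{\rm other}\le-\Lambda$. Once $E_*\ge-\sqrt\Lambda$, each step increases $E_*$ by at least $\epsilon^2\lambda\pi_*/2$.

**Proof. Step 1: Levels determine speeds.** By (5) and the inductive hypothesis, all excesses are at most $o(\Lambda)$, and some anchor has nonnegative excess. A program input of level $\psi$ therefore has share $e^{\Lambda(\psi-20N+o(1))}$.

Use the time $s=e^{-20N\Lambda}(S-S(t_0))$. In this time, a program input moves each variable appearing in its level at speed $e^{\Lambda(\psi+o(1))}$. Inputs with base $h$ push so as to raise their level, and those with base $g$ push so as to lower it. Hence one input overpowers all inputs whose levels are at least $1/2$ lower. A single iteration moves $u$, $y$ and $s$ by $o(1)$.

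If a variable is $0.01$ outside its range, its wall has level at least $8N-3$. Every input pushing it farther out has level at most $4N+1$. So the variable stays within $0.02$ of its range, and the bound $18N$ on levels follows.

The timer raises $r$ at speed at least $e^{-\Lambda(2N+1+o(1))}$, and $r\le6N\Lambda$ before $t_1$. Therefore
$$s\le e^{\Lambda(2N+1+o(1))},\tag{6}$$
which completes Part 1.

Call an input *idle* when its level is at most $-2N-2$. A wall is idle whenever its variable has not crossed it. By (6), idle inputs and the errors of Appendix B.2 move $u$ and $y$ by at most $e^{-\Lambda/2}$ in total.

**Step 2: The vector $u$ follows the greedy process.** Define the *defect* of vertex $i$ as $H_i-u_i$ if $i\in A$, and as $u_i$ otherwise. We realize a move that adds $j$ in two phases: a *rise*, which lasts until $u_j\ge H_j$, and then a *pause* of $s$-duration 1. The rise of $j_a$ lasts until $t_1$.

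We show inductively that vertices not being added or removed have defect at most $0.02$. We use one fact from Step 3: from the end of a Test state's pause until its removal, $y_0$ is within $0.02$ of $\pm H_0$, with the sign that it has in the machine.

The table of levels gives three observations.

- **(a)** Apart from its lower wall, no input pushing $u_i$ up has higher level than the drive of $i$. The gates of $i$ and the arcs leaving $i$ are at least $0.9$ below that drive.
- **(b)** Suppose $|u_i-H_i|\le0.02$. Then the drive of $i$ has level at least $2N+2i-0.02$. It overpowers the gates and sensor of $i$. It also overpowers arcs from smaller vertices, whose levels are at most $2N+2i-4.9$, and arcs from vertices with $u_k\le0.02$, whose levels are negative.
- **(c)** Suppose $i\notin A$ is not free and $0\le u_i\le0.02$. Then an arc or sensor of level at least $-0.1$ pushes $u_i$ down. By (a), upward pushes have level at most $-1.9$. So $u_i$ decreases.

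*The rise.* Since $j$ is free, all arcs into $j$ have level at most $-2j-0.9$, and its sensor, if any, is idle. Its drive has level at least $-2j-0.02$. So the drive accounts for a fraction $1-o(1)$ of the motion of $u_j$. The rise covers a distance of at most $23N$ and takes time at most $e^{\Lambda(2N+0.05)}$.

Consider the other vertices during the rise. Those outside $A$ that are not free are held by (c). Free vertices are larger than $j$, so their drives are at least $1.9$ below that of $j$. By Lemma 3 and (b), a vertex of $A$ is held except for a possible arc from $j$, which is at least $0.9$ below the drive of $j$. Thus these inputs increase a defect by at most $e^{-0.8\Lambda}$ times the progress of $u_j$.

*The pause.* Let $i<j$ be a vertex that the move removes. The arc $j\to i$ has level at least $2N+2j-1.1$, while the drive of $i$ has level at most $2N+2j-1.9$. So $u_i$ reaches $0$ during the pause and then stays below $o(1)$. The vertices of the new set $A$ are held by Lemma 3 and (b). All other vertices rise at speed at most $e^{-1.9\Lambda}$ while $u_i\ge0$.

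Each move therefore adds at most $e^{-\Lambda/2}$ to a defect. A non-idle wall can also increase a defect, but only from a negative value and by $o(1)$, so this effect does not accumulate. All defects remain below $o(1)+2^{N+1}e^{-\Lambda/2}<0.02$. When no vertex is free, (b) and (c) hold every vertex in place.

**Step 3: The vector $y$ follows the register.** Call a state *current* from the start of its rise until the end of the pause that removes it. At most one state is current, and the gates of all other states are idle. Sensors are idle when $y_0\le1/2$.

Suppose the current state $j$ has gates. Let $\nu$ be their normal, with $\nu=e_0$ for Test and $\nu=\nu_0$ for Load. Put $Y=\langle\nu,y\rangle$, minus $K_M/\Lambda$ in the case of Load. The two gates have shares proportional to $e^{\pm\theta\Lambda Y}$, and $\theta\Lambda|Y|=o(\Lambda)$. Their net effect is
$$y\leftarrow y\mp\zeta Y\nu,\qquad\zeta=\Delta s\cdot e^{\Lambda(u_j-2N-3+o(1))}=o(1),$$
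where $\Delta s$ is the increment of $s$. The plus sign occurs only for Test. In each half of the pause after the rise of $j$, the values of $\zeta$ sum to at least $e^{0.9\Lambda}$. Up to the idle displacements bounded in Step 1, we have the following cases.

- *Load.* The vector $y$ starts at $o(1)$ and moves along $\nu_0$ toward $\langle\nu_0,y\rangle=K_M/\Lambda=1+o(1)$. It ends at $\nu_0/10+o(1)$. We take this as the outcome of Load in the machine.
- *Project, not following a Test.* Here $\|y\|<1/2$, so sensors and the walls of $y$ are idle. The component of $y$ in $\nu^\perp$ is unchanged. The component along $\nu$ shrinks by a factor of at most $\exp(-e^{0.9\Lambda})$.
- *Test.* Only $y_0$ moves. Inside its range, every non-idle net push is away from zero. Its initial size is at least $9^{-2^B}/200\ge e^{-\Lambda/4}$, by the error bound below. So it keeps its sign, reaches $\pm H_0$ by the end of the pause, and remains within $0.02$ of that value.
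- *Project$(e_0)$ following a Test.* Only $y_0$ moves. During the pause, the gates overpower the sensors whenever $|y_0|\ge1/4$. So $|y_0|<1/2$ from the middle of the pause onward, and the ordinary Project case applies.

Projections are nonexpansive, so errors only add. Apart from the amplified coordinate, which is then cleared, $y$ agrees with the machine's register within $e^{-\Lambda/3}$ after each state. If there are Tests, then $\Lambda=2^N\ln2$ and $N\ge2B$. This error is then far below $9^{-2^B}/200$, so every Test has the correct sign.

**Step 4: The exit.** The greedy process, including any rise of $j_a$, takes time at most $e^{\Lambda(2N+0.1)}$. While $r\le3$, the timer raises $r$ at speed $e^{-\Lambda(2N+1-o(1))}$. The barriers have total impulse $o(1)$. Hence $r\le3$ throughout the process.

If the machine accepts, this gives $E_{\rm tim}\le-\Lambda$. The quantity $E_{\rm acc}$ reaches $-\sqrt\Lambda$ only during the rise of $j_a$, when each step increases it by $(1-o(1))\epsilon^2\lambda\pi_*$.

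If the machine rejects, then $u_{j_a}\le0.02$ throughout, so $E_{\rm acc}\le-\Lambda$. Each step increases $E_{\rm tim}$ by at least $15\lambda\pi_*$. ∎

### B.5 Stability of the anchors

**Lemma 6.** The time $t_1$ is finite, and (5) holds on $[t_0,t_1]$. At $t_1$, writing $\tau_1=\tau(t_1)$, we have $p=\tau_1(g+o(1))$ and
$$\varsigma_iz_i\ge|z_*|+\sqrt\Lambda/2\qquad\text{for all }i\ne *.\tag{7}$$

**Proof.** Put $\delta=D(K-K^*)$. Without the starter term, $V$ equals $4\cosh\delta_0+2\sum_{j\ge1}\cosh\delta_j$. Its gradient is $D^\top GD(K-K^*)$, where $G$ is diagonal with entries in $[2,V]$. We have $\mu V=O(\epsilon^4)$. By (4), the non-starter anchors therefore multiply $K-K^*$ by a matrix of norm at most $1-\mu/(5\Lambda^2)$.

**Case 1: $E_*$ has not yet reached $-\sqrt\Lambda$.** We claim that $|q|\le3$ and $\|K-K^*\|\le3$. Under these bounds, Lemma 5 shows that starters and non-anchors have total share at most $e^{-\sqrt\Lambda/2}$. Also $\rho\ge1/(CN)$. Each of the two norms is thus multiplied by at most $1-\lambda\Lambda^{-3}$ and then increased by $O(\lambda e^{-\sqrt\Lambda/2})$. So the claim persists.

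**Case 2: from then until $t_1$.** By Lemma 5, the exit input has impulse at most $5\sqrt\Lambda/\epsilon^2=5N^8\sqrt\Lambda$ in this period. Its excess is at least $-o(\Lambda)$. Starters and all other non-anchors have excess at most $-\Lambda+o(\Lambda)$, so their total impulse is $o(1)$.

The coefficient of $K_M$ in $\Psi_*$ has size at most $23N$. Therefore
$$\|K-K^*\|\le4+23N\epsilon^4\cdot5N^8\sqrt\Lambda\le\sqrt\Lambda/N^2,\qquad|q|\le4+5N^8\sqrt\Lambda .$$

In both cases, only the errors can lower $r$. Also, $\tau$ grows at rate $1-o(1)$ in $S$, apart from the exit impulse in Case 2, which is $o(\Lambda^4)$. This proves (5). Since $S\to\infty$, Lemma 5 gives $t_1<\infty$. At $t_1$ we have $\|p-\tau_1g\|\le\Lambda^2=o(\tau_1)$.

Let $\iota=\pm1$ be the second entry of the exit input's base. That input pushes $\iota q$ upward, and (3) only shrinks $q$. Thus $\iota q\ge-4$, which implies $\iota q\ge|q|-8$. At $t_1$,
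$$\chi_*\ge\sqrt\Lambda+|q|-8-23\sqrt\Lambda/N,\qquad\chi_i\le\epsilon|q|+3\sqrt\Lambda/N^2+1\quad(i\ne *).$$
Subtracting gives (7). ∎

### B.6 Proof of Theorem 3

We now return to the actual, possibly perturbed, keys. Each is within $o(1)$ of its base, and the perturbation changes the logits at $t_1$ by $o(1)$.

**Step 1: The run follows a straight line.** Let $\beta$ be the base of the exit input, and put $x=(S-S(t_1))/\tau_1$. We claim that
$$p=\tau_1(g+x\beta+o(1))\qquad\text{for }0\le x\le x^*,$$
with $x^*$ as in the table. Along this line, the logits have the following values, up to $o(1)$.

| Machine | $\beta$ | $x^*$ | $z_*/\tau_1$ | $\varsigma_iz_i/\tau_1$ for the other bases |
|---|---|---|---|---|
| accepts | $h$ | $5/9$ | $2x-1$ | $g$: $1-x$; $c$: $1$; $b$: $3-5x$ |
| rejects | $c$ | $2/19-0.001$ | $18x-1$ | $g$: $1-x$; $h$: $1$; $b$: $3+7x$ |

Assume inductively that $\varsigma_iz_i\pm z_*\ge\sqrt\Lambda/3$ for all inputs whose base is not $\beta$. This holds initially by (7). These inputs then have total share $o(1)$, so $\bar a=\beta+o(1)$.

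By the table, each function $(\varsigma_iz_i\pm z_*)/\tau_1$ either has positive slope or is bounded below by a positive constant on $[0,x^*]$. In the first case it increases at every step. In the second, $\varsigma_iz_i\pm z_*$ is of order $\tau_1$. So the hypothesis persists, which proves the claim.

**Step 2: Acceptance gives the GMM direction.** At $x=5/9$, every input except the timer has $z_i\ge\tau_1/10$. The loss is then below $\ell(1)+2(\ell(0)-\ell(1))/n$. By Lemma 1, the limiting selection chooses token 2 on at most one input, and its margin is at least $0.4$.

Suppose it chooses token 2 on input $i$. Its margin is at most the norm of any convex combination of $-a_i$ and the other keys. If $i$ shares its base with another input $j$, then $(a_j-a_i)/2$ has norm $o(1)$. Otherwise $i$ is the timer, and
$$(6h+2b-c)/9=(1,3,0)/9$$
has norm below $0.36$. Both cases contradict the margin bound. So token 1 is selected on every input, and Lemma 1 gives convergence to the GMM direction.

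**Step 3: Rejection gives an LMM direction.** Let $w$ be the minimum-norm point of the convex hull of the keys with base $g$, $c$ or $b$. For the bases themselves, this point is
$$w_0=(19g+2c)/21=(17,-2,8)/21 .$$
Indeed, $\langle w_0,g\rangle=\langle w_0,c\rangle=\|w_0\|^2=17/21$ and $\langle w_0,b\rangle=71/21$. So $w=w_0+o(1)$. Also $\langle w_0,h\rangle=-19/21$.

Let $\alpha$ select token 2 exactly on the inputs with base $h$. The vector $w/\|w\|^2$ is the minimum-norm solution of the constraints with $\alpha_i=1$. It satisfies the others strictly, since $19/17>1$. Hence it equals $p^{mm}(\alpha)$ and is an LMM direction.

From $x=x^*$ onward, write $p=Rw+e$. Here $R$ starts at $R_0=21\tau_1/19$ and increases by $\lambda$ per step. Since $g+\frac2{19}c=\frac{21}{19}w_0$, initially $\|e\|\le0.005R_0$.

Suppose $\|e\|\le0.01R$. Then the inputs with $\alpha_i=1$ have positive logits. The least of these is at most $\langle w,p\rangle$, because $w$ is a convex combination of their keys. The other inputs have $|z_i|\ge\langle w,p\rangle+0.06R$, so their total share is at most $Cne^{-0.06R}$.

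Now use Part 2 of Lemma 1, together with $\langle a_i,w\rangle\ge\|w\|^2$ for $\alpha_i=1$. We obtain
$$\langle\bar a-w,e\rangle=\langle\bar a-w,p\rangle-R\langle\bar a-w,w\rangle\le\log(Cn)+1 .$$
Each step adds $\lambda(\bar a-w)$ to $e$, so it increases $\|e\|^2$ by $O(\lambda\log n)$. Consequently
$$\|e\|^2\le(0.005R_0)^2+O(R\log n)\le(0.01R)^2$$
for all time. Since $R\to\infty$, it follows that $p/R\to w$. ∎

## C Addendum to Section 2

**Proof of Theorem 1.** Apply Lemma 2 and Theorem 3 with $M=N$ and $Q=N^{10}$. The dataset is built in polynomial time. The angle between $(1,2,1)$ and $(17,-2,8)$ is $\arccos(21/\sqrt{2142})$, which exceeds $62.9^\circ$. ∎

**Proof of Theorem 2.** Use the machine without Test states, and take $M=\lceil20\log_2N\rceil$. Then $\Lambda\le2N^{20}$, so Theorem 3 tolerates perturbations of size $2^{-200N^{21}}$. To obtain linear independence, give each key its own new coordinate with an entry of that size. These entries have polynomially many bits. ∎

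**Proof of Corollary 1.** By the time hierarchy theorem [15], some language is decidable in time $2^{3|\omega|}$ but not in time $O(2^{|\omega|})$. For this language, Lemma 2 gives $d=O(|\omega|)$. If $c$ is small, a predictor running in time $2^{cd}$ on all but finitely many of our datasets would decide the language in time $O(2^{|\omega|})$. A vector within $30^\circ$ of the limit also determines which of the two outcomes occurs. ∎

**Proof of Corollary 2.** On our datasets, $\omega\in\mathcal X$ exactly when some minimizer has $p$ closer in angle to $(1,2,1)$ than to $(17,-2,8)$. This is a polynomial-size $\exists\forall$ sentence over the reals. Sentences with a fixed number of quantifier alternations are decidable in polynomial space [16]. Hence $\mathrm{EXP}\subseteq\mathrm{PSPACE}$. ∎

**Proof of Corollary 3.** Take an accepting machine, let $B$ grow, and set $M=N$. Then $\Lambda=2^{\Theta(d)}$. By Lemma 6, the direction at $t_1$ is $g+o(1)$, which is more than $65^\circ$ from the GMM direction.

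The first pause alone increases $S$ by at least $e^{20N\Lambda}$. Since $\lambda\le1$, we get $t_1\ge e^{20N\Lambda}$.

For a constant stepsize, admissibility of the first step gives $\eta=O(1)$. On $[t_0,t_1]$, all $|z_i|\ge S/4$, so $\lambda=O(e^{-S/4})$. Each iteration then increases $e^{S/4}$ by $O(1)$. Therefore $t_1\ge C^{-1}\exp(e^{20N\Lambda}/4)$. ∎
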